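\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\patt}{\mathbf{patt}}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of weak pattern convergence\\ for SLOPE with a convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SLOPE sets some regression coefficients to zero and ties others in absolute
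value. The resulting signs, ties and ranks form its pattern. A theorem of
Hejn\'y, Wallin and Bogdan states that, for a convex loss in fixed dimension,
the rescaled estimation error converges in distribution, and so does its
pattern. We give a short proof. We show that the rescaled error is exactly the
value of one fixed map, the solution map of the limiting problem, at an
asymptotically normal vector. Both conclusions then follow from the continuous
mapping and Portmanteau theorems. Pattern convergence requires a non-singular
score covariance. This condition is implicit in the original proof, and an
example shows that it cannot be dropped.
\end{abstract}

\section{Introduction}

Let $(y_i,X_i)$, $i=1,\dots,n$, be i.i.d.\ observations from the linear model
$y_i=X_i^T\beta^0+\varepsilon_i$, with $\beta^0\in\R^p$ and $p$ fixed. For
weights $\lambda_1\geq\dots\geq\lambda_p\geq0$, the SLOPE penalty
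\cite{slope} is
\[
  J_\lambda(\beta)=\sum_{i=1}^p\lambda_i|\beta|_{(i)},
\]
where $|\beta|_{(i)}$ is the $i$-th largest of $|\beta_1|,\dots,|\beta_p|$.
Given a sequence $\lambda^n$ of such weight vectors and a real-valued loss $g$
that is convex in $\beta$, we study
\begin{equation}\label{estimator}
  \hat\beta_n\in\argmin_{\beta\in\R^p}\ \sum_{i=1}^n g(y_i,X_i,\beta)
  +J_{\lambda^n}(\beta),
  \qquad \hat u_n:=\sqrt n(\hat\beta_n-\beta^0).
\end{equation}
Any measurable choice of a minimizer is allowed, and $\hat\beta_n$ is arbitrary
when there is none. The main examples are the quadratic, Huber and quantile
losses. The model selected by SLOPE is described by the following notion;
see \cite{geometry}.

\begin{definition}
The \emph{pattern} of $u\in\R^p$ is the vector $\patt(u)$ with entries
$k_i\sgn(u_i)$, where $k_i$ is the number of distinct non-zero values among
$|u_1|,\dots,|u_p|$ that do not exceed $|u_i|$. The finite set of all patterns
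is denoted by $\mathfrak P$.
\end{definition}

Knight and Fu \cite{knightfu} found the limit law of $\hat u_n$ for the Lasso.
Since $\patt$ is discontinuous, a result of this kind does not determine the
limit law of the pattern. The main theorem of Hejn\'y, Wallin and Bogdan
\cite[Theorem 5.4]{hwb23} gives both limits for \eqref{estimator}, under the
regularity conditions of Pollard \cite{pollard85}. Its proof computes the
subdifferentials of $J_\lambda$ from the symmetries of each pattern, shows that
they converge in Hausdorff distance, and bounds pattern probabilities by
enlarging and shrinking convex sets that vary with $n$. It also replaces the
remainder in the expansion of the loss by a small constant shift of the score.
Uniform smallness of the remainder does not by itself justify that step
(Appendix \ref{app:remainder}).

The Hausdorff argument was extended to other penalties, for the quadratic loss,
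in \cite{hwbk24}. A different proof for general losses is given in
\cite[Theorem 3.1]{hwb25}. It first obtains the limit $\hat u$ from the argmax
theorem. It then combines a Skorokhod coupling, a relative interior property of
the limiting optimality condition, and a projection onto the pattern space of
$\hat u$. That proof allows non-convex losses, but it assumes a stronger,
Lipschitz form of stochastic differentiability, a Lipschitz condition on the
Hessian, and a penalty exactly proportional to $\sqrt n$.

In the present paper we prove the theorem of \cite{hwb23} without these extra
assumptions. Let $W_n$ be the normalized score, and let $\Phi(w)$ solve the
limiting problem with score $w$. We show that
\begin{equation}\label{idea}
  \hat u_n=\Phi(Z_n),\qquad Z_n=W_n+o_p(1).
\end{equation}
The error term sits inside $\Phi$. This matters because $\patt\circ\Phi$ is
locally constant outside a Lebesgue null set, which a non-degenerate Gaussian
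limit of $Z_n$ avoids. We take for $Z_n$ the point of $\Phi^{-1}(\hat u_n)$
nearest to $W_n$. One directional derivative then bounds $\|Z_n-W_n\|$.

Several ingredients come from earlier work. The aim of moving the remainder into
the score is from \cite{hwb23}, and convex sets like those in \eqref{preimage}
below appear in \cite{hwb23,hwbk24} and, for the Lasso, in \cite{ewald}. The
closest statement to \eqref{idea} that we know is due to Perry, Panigrahi and
Witten \cite[Lemma 4]{perry}. They write the selection of a given support as the
event that a score plus an $o_p(1)$ term lies in a finite union of convex sets.
Their loss is differentiable, and an expansion of its gradient at the estimator
is a hypothesis of that lemma. Studying a perturbed problem through the solution
map of its linearization is classical \cite{robinson,kingrock}. So is bounding
the derivatives of a convex function by its values; see
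\cite[Sections 24--25]{rockafellar} and, for M-estimators, \cite{niemiro}. Our
contribution is the short derivation of \eqref{idea} for a possibly non-smooth
convex loss and varying weights. None of the cited results is used in the proof.

\subsection{Overview}

Section \ref{sec:limit} is deterministic and describes $\Phi$. Section
\ref{sec:loss} proves \eqref{idea} as Proposition \ref{representation}. Section
\ref{sec:main} deduces the main result, Theorem \ref{main}, and comments on other
penalties. The Appendix contains two counterexamples, which the proof does not
need. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\con$ is the
convex hull, and $f'(u;d)=\lim_{t\downarrow0}(f(u+td)-f(u))/t$.

\section{Pattern and the limiting problem}\label{sec:limit}

\subsection{Directional derivative and limiting pattern}\label{sec:local}

Fix $\lambda_1\geq\dots\geq\lambda_p\geq0$; ties and zeros are allowed. By the
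rearrangement inequality, $J_\lambda(\beta)$ is the maximum of $a^T\beta$ over
the finitely many signed permutations $a$ of $\lambda$. Let $A$ be the set of
those $a$ that attain the maximum at $\beta^0$. The others stay strictly below
the maximum near $\beta^0$, so
\begin{equation}\label{h}
  J_\lambda(\beta^0+v)-J_\lambda(\beta^0)=h(v):=\max_{a\in A}a^Tv
  \qquad\text{for all $v$ near $0$.}
\end{equation}
In particular $J'_\lambda(\beta^0;\cdot)=h$. The same reasoning applied to $h$
gives
\begin{equation}\label{hprime}
  h'(u;d)=\max_{a\in A(u)}a^Td,\qquad A(u):=\{a\in A: a^Tu=h(u)\}.
\end{equation}

Knowing $\patt(u)$ is the same as knowing the signs of all the linear forms
$u_i$, $u_i+u_j$ and $u_i-u_j$.\footnote{These signs determine
$\sgn(|u_i|-|u_j|)=\sgn(u_i+u_j)\sgn(u_i-u_j)$. Conversely, $\patt(u)$ arises by
applying an odd, strictly increasing function to the entries of $u$, which
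preserves all these signs.} Hence each set $\patt^{-1}(\mathfrak p)$ is convex
and Borel. For such a form $\ell$ and all $v$ near $0$, the sign of
$\ell(\beta^0+v)$ is that of $\ell(\beta^0)$ if $\ell(\beta^0)\neq0$, and that of
$\ell(v)$ otherwise. Thus there is a map $\psi:\mathfrak P\to\mathfrak P$ with
\begin{equation}\label{psi}
  \patt(\beta^0+v)=\psi(\patt(v))\qquad\text{for all $v$ near $0$.}
\end{equation}
Patterns are invariant under positive scaling, so the \emph{limiting pattern} of
\cite{hwb23} satisfies
\[
  \patt_{\beta^0}(u):=\lim_{t\downarrow0}\patt(\beta^0+tu)=\psi(\patt(u)).
\]

\subsection{Solution map}

Let $\tilde C$ be positive definite, with smallest eigenvalue $c$. For
$u,w\in\R^p$ put
\[
  V_w(u):=\tfrac12u^T\tilde Cu-u^Tw+h(u),\qquad
  F(u):=\tilde Cu+\con A(u).
\]
The function $V_w$ is strongly convex, so it has a unique minimizer $\Phi(w)$.

\begin{lemma}\label{solution}
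For all $u,w\in\R^p$ the following hold.
\begin{enumerate}
\item[i)] $\Phi(w)=u$ if and only if $w\in F(u)$.
\item[ii)] If $z$ is the point of $F(u)$ nearest to $w$, then
$V_w'(u;d)=-\|w-z\|$ for some $d$ with $\|d\|\leq1$.
\item[iii)] $\Phi$ is Lipschitz continuous.
\item[iv)] If $K\subset\R^p$ is convex, the boundary of $\Phi^{-1}(K)$ is
Lebesgue null.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{hprime}, $V_w'(u;d)=\max_{x\in F(u)}(x-w)^Td$. If $w\in F(u)$, this is
non-negative for every $d$, so $u$ minimizes $V_w$, and ii) holds with $d=0$.
Otherwise take $d=(w-z)/\|w-z\|$. Since $F(u)$ is convex, $(x-z)^Td\leq0$ for
all $x\in F(u)$. So the maximum is attained at $x=z$ and equals $-\|w-z\|<0$,
and $u$ is not a minimizer. This proves i) and ii).

For iii), let $u=\Phi(w)$ and $v=\Phi(w')$. By i), $a:=w-\tilde Cu\in\con A(u)$
and $b:=w'-\tilde Cv\in\con A(v)$. Then $a^Tu=h(u)\geq b^Tu$ and
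$b^Tv=h(v)\geq a^Tv$, so $(a-b)^T(u-v)\geq0$. Therefore
$c\|u-v\|^2\leq(w-w')^T(u-v)$, and $\|u-v\|\leq\|w-w'\|/c$.

For iv), part i) gives
\begin{equation}\label{preimage}
  \Phi^{-1}(K)=\bigcup_{\emptyset\neq I\subset A}
  \Big(\tilde C\,\{u\in K: I\subset A(u)\}+\con I\Big).
\end{equation}
The condition $I\subset A(u)$ is a system of linear inequalities in $u$, so this
is a finite union of convex sets. Its boundary lies in the union of their
boundaries, and the boundary of a convex set is null.\footnote{A convex set with
empty interior lies in a hyperplane. Otherwise each ray from an interior point
meets the boundary at most once, and one integrates in polar coordinates.}
\end{proof}

\section{Exact representation for a general loss}\label{sec:loss}

Let $G(\beta):=\E[g(\cdot,\beta)]$, where the dot stands for one observation,
and let $\nu_n\phi:=n^{-1/2}\sum_{i=1}^n(\phi(y_i,X_i)-\E\phi)$. As in
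\cite{pollard85,hwb23}, write
\begin{equation}\label{expansion}
  g(\cdot,\beta)=g(\cdot,\beta^0)+(\beta-\beta^0)^T\triangle(\cdot)
  +\|\beta-\beta^0\|\,r(\cdot,\beta),
\end{equation}
where $\triangle$ does not depend on $\beta$ and $r(\cdot,\beta^0)=0$. From now
on we work under the hypotheses of \cite[Theorem 5.4]{hwb23}:
\begin{enumerate}
\item[(A0)] $g(\cdot,\beta)$ is convex in $\beta$, and
$\lambda^n/\sqrt n\to\lambda$.
\item[(A1)] $G$ is minimized at $\beta^0$ and has a non-singular Hessian
$\tilde C$ there.
\item[(A2)] $\E[\triangle]=0$, and $C_\triangle:=\E[\triangle\triangle^T]$ is
finite.
\item[(A3)] $g$ is \emph{stochastically differentiable} at $\beta^0$: whenever
neighborhoods $U_n$ shrink to $\beta^0$,
\[
  \sup_{\beta\in U_n}\frac{|\nu_nr(\cdot,\beta)|}{1+\sqrt n\|\beta-\beta^0\|}
  \overset{p}{\longrightarrow}0.
\]
\end{enumerate}
By (A1), $\nabla G(\beta^0)=0$ and $\tilde C$ is positive definite, so Section
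\ref{sec:limit} applies. By (A2) and the central limit theorem,
\[
  W_n:=-\nu_n\triangle\overset{d}{\longrightarrow}
  \tilde W\sim\mathcal N(0,C_\triangle).
\]
In the variable $u=\sqrt n(\beta-\beta^0)$, problem \eqref{estimator} is the
minimization of $L_n+P_n$, where
\begin{align*}
  L_n(u)&:=\sum_{i=1}^n\big[g(y_i,X_i,\beta^0+u/\sqrt n)-g(y_i,X_i,\beta^0)\big],\\
  P_n(u)&:=J_{\lambda^n}(\beta^0+u/\sqrt n)-J_{\lambda^n}(\beta^0).
\end{align*}
Both functions are convex and vanish at $0$. The first part of the next lemma is
Pollard's quadratic expansion.

\begin{lemma}\label{approximation}
Let $B$ be a fixed ball centered at $0$.
\begin{enumerate}
\item[i)] $\eta_n:=\sup_{u\in B}\big|L_n(u)-\tfrac12u^T\tilde Cu+u^TW_n\big|$
tends to $0$ in probability.
\item[ii)] For large $n$, the function $P_n-h$ is $\delta_n$-Lipschitz on $B$,
where $\delta_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
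By \eqref{expansion}, the expression inside the absolute value in i) equals
\[
  \Big[n\big(G(\beta^0+u/\sqrt n)-G(\beta^0)\big)-\tfrac12u^T\tilde Cu\Big]
  +\|u\|\,\nu_nr(\cdot,\beta^0+u/\sqrt n).
\]
Uniformly on $B$, the first term is $o(1)$ by Taylor's formula, and the second is
$o_p(1)$ by (A3) with $U_n=\beta^0+B/\sqrt n$. For ii), equation \eqref{h} gives,
for large $n$ and all $u\in B$,
\[
  P_n(u)-h(u)=\sum_{i=1}^p(\lambda_i^n-\sqrt n\lambda_i)
  \big(|\beta^0+u/\sqrt n|_{(i)}-|\beta^0|_{(i)}\big).
\]
Each map $\beta\mapsto|\beta|_{(i)}$ is $1$-Lipschitz, so we may take
$\delta_n=\sum_i|\lambda^n_i/\sqrt n-\lambda_i|$.
\end{proof}

\begin{proposition}\label{representation}
Let $Z_n$ be the point of $F(\hat u_n)$ nearest to $W_n$.\footnote{It is
measurable, since on each of the finitely many events $\{A(\hat u_n)=I\}$ it is a
continuous function of $(\hat u_n,W_n)$.} Then
\[
  \hat u_n=\Phi(Z_n)\qquad\text{and}\qquad
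  Z_n-W_n\overset{p}{\longrightarrow}0.
\]
\end{proposition}

\begin{proof}
The identity is Lemma \ref{solution} i). To prove the convergence, fix $M>0$,
apply Lemma \ref{approximation} to the ball of radius $M+1$, and let $n$ be
large.

We first localize $\hat u_n$ by the usual convexity argument
(cf.\ \cite{pollard91}). With $\kappa:=\max_{a\in A}\|a\|$, on the sphere
$\|u\|=M$ we have
\[
  L_n(u)+P_n(u)\geq\tfrac12cM^2-M(\|W_n\|+\kappa+\delta_n)-\eta_n.
\]
Let $E_n$ be the event that the right-hand side is positive. On $E_n$, the convex
function $L_n+P_n$ vanishes at $0$ and is positive on the sphere, hence also
outside it. So it has a minimizer, and $\|\hat u_n\|<M$.

Now work on $E_n$. Let $d$ be the direction given by Lemma \ref{solution} ii) for
$u=\hat u_n$ and $w=W_n$, and let $0<t\leq1$. Then
\begin{align}
  0&\leq L_n'(\hat u_n;d)+P_n'(\hat u_n;d)\nonumber\\
   &\leq\frac{L_n(\hat u_n+td)-L_n(\hat u_n)}{t}+h'(\hat u_n;d)+\delta_n
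   \nonumber\\
   &\leq(\tilde C\hat u_n-W_n)^Td+h'(\hat u_n;d)
   +\frac t2\|\tilde C\|+\frac{2\eta_n}{t}+\delta_n\nonumber\\
   &=-\|W_n-Z_n\|+\frac t2\|\tilde C\|+\frac{2\eta_n}{t}+\delta_n.\label{key}
\end{align}
The first line holds because $\hat u_n$ is a minimizer. The second uses the
convexity of $L_n$ and Lemma \ref{approximation} ii), the third uses Lemma
\ref{approximation} i), and the last is the choice of $d$.

Given $\epsilon>0$, fix $t$ with $t\|\tilde C\|\leq\epsilon$. Since
$2\eta_n/t+\delta_n\to0$ in probability, \eqref{key} yields
\[
  \limsup_{n\to\infty}\Prob\big[\|W_n-Z_n\|>\epsilon\big]
  \leq\limsup_{n\to\infty}\Prob[E_n^c]
  \leq\Prob\big[\|\tilde W\|\geq cM/2-\kappa\big],
\]
where the last step uses Slutsky's lemma and the Portmanteau theorem. Let
$M\to\infty$.
\end{proof}

\section{Weak pattern convergence}\label{sec:main}

The false discovery rate of a random vector $b\in\R^p$ is
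\[
  \FDR(b):=\E\left[\frac{|\{i:b_i\neq0,\ \beta^0_i=0\}|}
  {1\vee|\{i:b_i\neq0\}|}\right].
\]

\begin{theorem}[Theorem 5.4 in \cite{hwb23}]\label{main}
Assume \textup{(A0)--(A3)}, and let $\tilde W\sim\mathcal N(0,C_\triangle)$. Then
\[
  \hat u_n\overset{d}{\longrightarrow}\hat u:=\argmin_{u\in\R^p}\
  \tfrac12u^T\tilde Cu-u^T\tilde W+J'_\lambda(\beta^0;u).
\]
If $C_\triangle$ is non-singular, then
$\Prob[\hat u_n\in K]\to\Prob[\hat u\in K]$ for every convex Borel set $K$, and
\begin{gather*}
  \patt(\hat u_n)\overset{d}{\longrightarrow}\patt(\hat u),\qquad
  \patt(\hat\beta_n)\overset{d}{\longrightarrow}\patt_{\beta^0}(\hat u),\\
  \FDR(\hat\beta_n)\longrightarrow\FDR(\patt_{\beta^0}(\hat u)).
\end{gather*}
\end{theorem}

\begin{remark}
The statement in \cite{hwb23} does not list the non-singularity of $C_\triangle$.
Its proof uses it through \cite[Lemma 3.4]{hwb23}, which requires $\tilde W$ to
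have a density. Without it, the last three conclusions can all fail (Appendix
\ref{app:singular}). Convergence on all convex sets goes beyond the original
statement.
\end{remark}

\begin{proof}
We have $\hat u=\Phi(\tilde W)$ by \eqref{h}. By Proposition
\ref{representation} and Slutsky's lemma, $\hat u_n=\Phi(Z_n)$ with
$Z_n\to\tilde W$ in distribution. As $\Phi$ is continuous, the first claim
follows.

If $C_\triangle$ is non-singular, then $\tilde W$ has a density. By Lemma
\ref{solution} iv) and the Portmanteau theorem,
\[
  \Prob[\hat u_n\in K]=\Prob[Z_n\in\Phi^{-1}(K)]\longrightarrow
  \Prob[\tilde W\in\Phi^{-1}(K)]=\Prob[\hat u\in K].
\]
Taking $K=\patt^{-1}(\mathfrak p)$ gives the convergence of $\patt(\hat u_n)$.
Next, $\hat\beta_n-\beta^0=\hat u_n/\sqrt n\to0$ in probability. So by
\eqref{psi}, $\patt(\hat\beta_n)=\psi(\patt(\hat u_n))$ with probability tending
to one, and $\patt(\hat\beta_n)$ converges in distribution to
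$\psi(\patt(\hat u))=\patt_{\beta^0}(\hat u)$. Finally, the ratio defining
$\FDR(b)$ is unchanged when $b$ is replaced by $\patt(b)$. Since $\mathfrak P$ is
finite, its expectation converges.
\end{proof}

\begin{example}(Quadratic loss)
Here the shift of the score can be written down. Let $\lambda^n=\sqrt n\lambda$
and $C_n=n^{-1}\sum_iX_iX_i^T$, so that $L_n(u)=u^TC_nu/2-u^TW_n$. When
$\hat\beta_n$ is close to $\beta^0$, the optimality condition reads
$W_n-C_n\hat u_n\in\con A(\hat u_n)$. Hence
$\hat u_n=\Phi\big(W_n+(\tilde C-C_n)\hat u_n\big)$. Inequality \eqref{key}
replaces this computation for a general convex loss, which need not be
differentiable at $\hat\beta_n$.
\end{example}

\subsection{General penalty}

Lemma \ref{solution} and Proposition \ref{representation} use three facts about
the penalty: $P_n$ is convex, $h$ is a maximum of finitely many linear functions,
and Lemma \ref{approximation} ii) holds. Replace $J_{\lambda^n}$ by
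$\sqrt n(f+q)$, where $f$ is a maximum of finitely many linear functions and $q$
is convex and continuously differentiable. This is the class studied in
\cite{hwbk24,hwb25}. Put $h(u)=f'(\beta^0;u)+\nabla q(\beta^0)^Tu$. The argument
for \eqref{h} applies to $f$, so on a fixed ball and for large $n$, the function
$P_n-h$ has gradient $\nabla q(\beta^0+u/\sqrt n)-\nabla q(\beta^0)$. This tends
to $0$ uniformly, and all three facts hold.

Therefore $\hat u_n\to\Phi(\tilde W)$ in distribution, and also on all convex
Borel sets if $C_\triangle$ is non-singular. The sets on which $f$ has a given
set of maximizing linear functions are convex, so the patterns of $f$ converge as
well. For convex losses on $\R^p$, the two Lipschitz conditions in
\cite[Theorem 3.1]{hwb25} are thus not needed.

\section{Discussion}

In this proof the dependence on $n$ is confined to the vector $Z_n$, while the
map $\Phi$ and the sets $\Phi^{-1}(K)$ are fixed. For this reason we need no
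convergence of sets, no description of the faces of the SLOPE dual ball, no
coupling and no relative interior condition. We also need no argmin theorem,
since the ordinary limit law comes from the same identity as the law of the
pattern.

The argument relies on the convexity of the loss, so it does not cover the
non-convex losses allowed in \cite{hwb25}. It also relies on $p$ being fixed,
because the number of convex sets in \eqref{preimage} grows quickly with $p$. On
the other hand, \eqref{key} is a finite-sample inequality, and it may be a useful
starting point for rates of pattern convergence.

\appendix
\section{Appendix}

\subsection{Pattern convergence can fail for a singular covariance}
\label{app:singular}

Let $\beta^0=(1,0)^T$ and $X_i=(\xi_i,\,2\xi_i+\xi_i')^T$, where $\xi_i,\xi_i'$
are independent uniform signs. Let $\varepsilon_i$ be uniform on $(-1,1)$ and
independent of $X_i$, and take $g(y,x,\beta)=(\sgn(y)-x^T\beta)^2/2$. Since
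$\sgn(y_i)=X_i^T\beta^0$, the $i$-th loss equals $(X_i^T(\beta-\beta^0))^2/2$.
Thus (A1) and (A2) hold with
\[
  \tilde C=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad\triangle=0.
\]
With $C_n=n^{-1}\sum_iX_iX_i^T$, the ratio in (A3) is at most
$\|C_n-\tilde C\|/2$, so (A3) holds too. Take $\lambda^n=(1,1)$. Then (A0) holds
with $\lambda=0$, and we get $\hat u=0$ and $\patt_{\beta^0}(\hat u)=(1,0)^T$.

If $\hat\beta_{n,2}=0$, then $\hat\beta_{n,1}$ minimizes $n(b-1)^2/2+|b|$ and so
equals $1-1/n$. Optimality in the second coordinate then requires
$|(C_n)_{21}|\leq1$. But $(C_n)_{21}\to2$ almost surely, so
$\Prob[\hat\beta_{n,2}\neq0]\to1$. Both pattern limits of Theorem \ref{main}
therefore fail. Moreover, $\hat\beta_{n,1}\to1$ in probability, so
$\FDR(\hat\beta_n)\to1/2$, whereas $\FDR(\patt_{\beta^0}(\hat u))=0$.

\subsection{A small remainder is not enough}\label{app:remainder}

For $\epsilon\geq0$, consider the convex function on $\R^2$
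\[
  \tfrac12\|u\|^2-u^Tw+\sqrt{u_1^2+\epsilon^2u_2^2}+|u_2|.
\]
For $\epsilon=0$ this is a Lasso objective, whose minimizer has pattern $(0,1)^T$
whenever $|w_1|\leq1$ and $w_2>1$. For $\epsilon>0$ the objective changes by at
most $\epsilon\|u\|$, that is, by a term $u^TR(u)$ with
$\sup_u\|R(u)\|\leq\epsilon$. At a point $(0,u_2)^T$ with $u_2>0$, its partial
derivative in $u_1$ now exists and equals $-w_1$. The pattern $(0,1)^T$ therefore
requires $w_1=0$.

For a standard Gaussian $w$, this pattern has positive probability when
$\epsilon=0$ and probability zero for every $\epsilon>0$. So a uniformly small
remainder cannot in general be replaced by a small shift of $w$, even if the
whole objective is convex. In Proposition \ref{representation} the replacement is
valid because the loss $L_n$ is convex on its own, which is used in the second
line of \eqref{key}.

\end{document}
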